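\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Regret Analysis of Distributed Online LQR Control\\ via the Semidefinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed online linear quadratic regulator (LQR) control, a network of linear time-invariant (LTI) systems competes with the best fixed controller for a time-varying cost, of which each agent sees only a part. For unknown dynamics, Chang and Shahrampour proved that exploration followed by distributed gradient descent on a semidefinite program (SDP) has regret $O(T^{2/3}\log T)$ with high probability. We give a simpler proof for the same algorithm and parameters. It rests on two comparisons in the semidefinite order. First, the actual state-action covariance is dominated by a multiple of the SDP iterate, and the multiplier obeys a scalar linear recursion. This replaces the whole stability analysis of the learned controllers. Second, an explicit correction carries a feasible point of one agent to a nearby feasible point of another. This replaces the argument by alternating projections. The only outside result that we use is the Hanson--Wright inequality.
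\end{abstract}

\section{Introduction}
Online LQR control asks for a controller that performs well under quadratic costs revealed one round at a time. Cohen et al.~\cite{cohen2018} made this problem convex by optimizing over the steady-state covariance of the state and the action. The admissible covariances form the feasible set of an SDP. The learner runs projected gradient descent on this set and reads a policy off each iterate.

Chang and Shahrampour \cite{chang2024} carried the method over to a network of agents with {\it unknown} dynamics, and obtained an individual regret of $O(T^{2/3}\log T)$. Each agent now builds its SDP from its own estimate of the system, which raises two difficulties. (I) The iterates are not steady-state covariances of the true system, so it is unclear that they predict the cost actually paid. (II) Different agents project onto different sets, so averaging with neighbors destroys feasibility. In \cite{chang2024}, the first difficulty is treated by perturbing strong stability, sequential strong stability and steady-state covariances in turn. The second is treated by following a sequence of alternating projections.

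In this work, we resolve each difficulty with one short argument in the semidefinite order. For (I), regret requires only an {\it upper} bound on the actual covariance, and a bound by a multiple of the iterate passes through the dynamics by induction. Thus we never show that a learned controller is stable, or form its steady state. For (II), we shrink a nearly feasible point slightly. Its defect in the constraint then becomes positive semidefinite, and can be filled exactly using the benchmark controller. The theorem and the algorithm are due to \cite{chang2024}, and our contribution is the proof, which is given in full in the Appendix (Section~\ref{appendix}).

\subsection{Related Literature}
\noindent
\textbf{(1) Distributed Online Control:}
The SDP method was analyzed for networks with known dynamics in \cite{chang2021} and with unknown dynamics in \cite{chang2024}. Later papers allow adversarial disturbances and use other algorithms, based on disturbance feedback \cite{chang2023} or, for known dynamics, on spectral filters \cite{chang2026}. We know of no proof of the theorem of \cite{chang2024} other than the original.

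\vspace{0.2cm}
\noindent
\textbf{(2) Covariance Analysis of LQR:}
We keep the regret decomposition of Cohen et al.~\cite{cohen2018}. They observed that a feasible matrix dominates the steady-state covariance of its gain, and that the state covariance serves as a Lyapunov certificate (Theorem~4.2 and Lemma~4.3 there). Our Lemma~\ref{L:domination} is a time-varying form of these observations. The closest statement is Lemma~1 of Hutchinson et al.~\cite{hutchinson2026}, who study constrained LQR. For slowly varying and approximately stationary targets, they bound the actual covariance from above by the target plus a multiple of the identity. We measure the excess in multiples of the target itself, which makes the induction close in one step.

\vspace{0.2cm}
\noindent
\textbf{(3) Optimization over Perturbed Feasible Sets:}
Mixing with a strictly feasible point to bound the distance to a convex set is a classical device \cite{robinson1975}. A mixture with a baseline covariance also enforces the safety constraints in \cite{hutchinson2026}. Lemma~\ref{L:repair} adapts this device to the equality constraint of the SDP. Agent-dependent estimates of linear inequality constraints are studied in \cite{chang2023safe}. Lemma~\ref{L:ogd} is a condensed form of the usual analysis, also followed in \cite{chang2024}, which treats projected consensus as perturbed averaging \cite{nedic2010} and telescopes as in \cite{zinkevich2003}.

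\vspace{0.2cm}
\noindent
\textbf{(4) System Identification:}
The proof in \cite{chang2024} imports a least-squares bound from \cite{cohen2019} and the linear rate of {\bf EXTRA} from \cite{shi2015}. We obtain the former from the Hanson--Wright inequality, which Jedra and Proutiere \cite{jedra2020} used to control the Gram matrix of a stable system. For the latter, we specialize the energy argument of Shi et al.~\cite{shi2015} to quadratics, in order to check that the rate is uniform in $T$.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
\begin{center}
{\small
\begin{tabular}{|c||l|}
\hline
$[m]$ & $\{1,\ldots,m\}$\\ \hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or spectral norm, Frobenius norm\\ \hline
$\norm{x}_G^2$ & $x^\top Gx$\\ \hline
$X\bullet Y$ & $\Tr(X^\top Y)$\\ \hline
$X\preceq Y$ & $Y-X$ is symmetric positive semidefinite\\ \hline
$\Pi_{\Sc}$, $\dist(\cdot,\Sc)$ & Projection onto and distance to $\Sc$ in the Frobenius norm\\ \hline
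$X=O(b)$ & $\norm{X}_F$ is at most a constant times $b$\\ \hline
\end{tabular}}
\end{center}
Constants in $O(\cdot)$ may depend on the parameters $m,n,\vartheta,C,\lambda,\sigma,\kappa,\gamma,\kappa_0,\gamma_0,c_0$ introduced below, and on nothing else.

\subsection{Distributed Online LQR Control with Unknown Dynamics}
Each agent $i\in[m]$ has a state $x_{i,t}\in\mathbb{R}^d$ and an action $u_{i,t}\in\mathbb{R}^k$, which we stack into $z_{i,t}\in\mathbb{R}^n$ with $n:=d+k$. Starting from $x_{i,1}=0$,
\[
x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},
\]
where the $w_{i,t}\sim\Nc(0,W)$ are independent. The agents know $W$ but not $\Theta_0:=[A\;B]$. After acting in round $t$, agent $i$ learns its local cost matrix $L_{i,t}:=\diag(Q_{i,t},R_{i,t})\succeq0$. The network cost matrix is $L_t:=\sum_iL_{i,t}$. As in \cite{cohen2018}, the cost sequence is arbitrary and is fixed before the process starts.

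\vspace{0.2cm}
\noindent
{\bf Regret Definition:} Let $z^s_t$ be the state-action pair produced by a benchmark controller $u=K^sx$ from the initial state $0$. The regret of agent $j$ under an algorithm $\mathcal{A}$ is
\[
\text{Regret}^j_T(\mathcal{A}):=J^j_T(\mathcal{A})-J_T(K^s)
=\E\Big[\sum_{t=1}^Tz_{j,t}^\top L_tz_{j,t}\,\Big|\,\Fc\Big]-\E\Big[\sum_{t=1}^Tz_t^{s\top}L_tz^s_t\Big].
\]
Here $\Fc$ is generated by the inputs to the identification step, namely $(z_{i,t},x_{i,t+1})_{i\in[m],\,t\le T_0}$ and the starting point of {\bf EXTRA}. The conditioning is implicit in \cite{chang2024}, where an expected cost is bounded with high probability over these data.

\vspace{0.2cm}
\noindent
{\bf Network Structure:} Communication follows a symmetric doubly stochastic matrix $P$ with a positive diagonal and a connected graph. Its second largest singular value $\beta$ is therefore less than $1$, and $\norm{Pv}\le\beta\norm{v}$ whenever the entries of $v$ sum to zero. We let $P$ act blockwise on stacks of $m$ vectors.

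\subsection{Strong Stability}
\begin{definition}[Strong Stability \cite{cohen2018}]
For $\kappa\ge1$ and $0<\gamma\le1$, a controller $K$ is $(\kappa,\gamma)$-strongly stable if $\norm{K}\le\kappa$ and $A+BK=HLH^{-1}$ for some $H,L$ with $\norm{H}\norm{H^{-1}}\le\kappa$ and $\norm{L}\le1-\gamma$.
\end{definition}
We use this notion only for the benchmark $K^s$ and the exploration controller $K_0$, through its immediate consequence
\begin{equation}\label{eq:powers}
\norm{(A+BK)^r}\le\kappa(1-\gamma)^r,\qquad r\ge0.
\end{equation}

\subsection{SDP Relaxation for LQR Control}
Let $\Theta_i=[A_i\;B_i]$ be the estimate of agent $i\in[m]$, the index $0$ being reserved for the true system. With $\Dc:=\{\Sigma\in\mathbb{R}^{n\times n}:\Sigma\succeq0,\ \Tr\Sigma\le\nu\}$, define for $0\le i\le m$
\[
\Lambda_i(\Sigma):=\Sigma_{xx}-\Theta_i\Sigma\Theta_i^\top,\qquad
\Sc_i:=\{\Sigma\in\Dc:\Lambda_i(\Sigma)=W\}.
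\]
Each $\Sc_i$ is compact and convex, and its members satisfy $\Sigma_{xx}\succeq W$. A gain $K$ lifts state covariances to state-action covariances through the linear, order-preserving map
\[
\Ec_K(X):=\begin{pmatrix}I\\K\end{pmatrix}X\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}.
\]
For $\Sigma\succeq0$ with $\Sigma_{xx}$ invertible, the {\it policy of $\Sigma$} draws $u\sim\Nc(Kx,V)$, where $K:=\Sigma_{ux}\Sigma_{xx}^{-1}$ and $V:=\Sigma_{uu}-K\Sigma_{xx}K^\top\succeq0$. By construction,
\begin{equation}\label{eq:schur}
\Sigma=\Ec_K(\Sigma_{xx})+\diag(0,V).
\end{equation}

\section{Algorithm and Theoretical Results}
\subsection{Algorithm}
Algorithm~\ref{alg} restates the method of \cite{chang2024}. In it, $D^r$ stacks the vectorized local iterates $D^r_i$, the vector $\nabla f(D^r)$ stacks the local gradients $\nabla f_i(D^r_i)$, and $\tilde P:=(I+P)/2\succ0$.

\begin{algorithm}[ht]
\caption{The distributed controller of Chang and Shahrampour \cite{chang2024}}
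\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Require:} $P,W,\sigma,\vartheta,\nu,\eta,T_0,T_1$ and a $(\kappa_0,\gamma_0)$-strongly stable controller $K_0$. Put $T_s:=T_0+T_1+2$.
\STATE In rounds $t<T_s$, agent $i$ plays $u_{i,t}\sim\Nc(K_0x_{i,t},2\sigma^2\kappa_0^2I)$.
\STATE After round $T_0+1$, agent $i$ forms $f_i(\Theta):=\sum_{t=1}^{T_0}\norm{\Theta z_{i,t}-x_{i,t+1}}^2+\frac{\sigma^2}{m\vartheta^2}\norm{\Theta}_F^2$.
\STATE The agents run {\bf EXTRA}: $D^1=PD^0-\alpha\nabla f(D^0)$ and, for $0\le r<T_1$,
\[
D^{r+2}=2\tilde PD^{r+1}-\tilde PD^r-\alpha\big[\nabla f(D^{r+1})-\nabla f(D^r)\big].
\]
\STATE Agent $i$ takes $D_i^{T_1+1}$ as its estimate $\Theta_i$, and sets $\Sigma_{i,T_s}:=\Sigma_{T_s}$.
\STATE In rounds $t=T_s,\ldots,T$, agent $i$ plays the policy of $\Sigma_{i,t}$, observes $L_{i,t}$, and sets
\[
\Sigma_{i,t+1}=\Pi_{\Sc_i}\Big[\sum_{l=1}^mP_{li}\Sigma_{l,t}-\eta L_{i,t}\Big].
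\]
\end{algorithmic}
\end{algorithm}

We make explicit three choices that \cite{chang2024} leaves open.
\begin{enumerate}
\item The agents keep using $K_0$ while {\bf EXTRA} runs. The proof is unchanged if they drop the exploration noise in those rounds.
\item The step size lies in the range given by \cite{shi2015}, uniformly in $T$. That is, $\alpha\max_i\norm{\nabla^2f_i}$ stays in a fixed compact subset of $(0,2\lambda_{\min}(\tilde P))$. The point $D^0$ is drawn independently from any fixed law.
\item The common initial matrix $\Sigma_{T_s}\succeq0$ is $\Fc$-measurable, and $\norm{\Sigma_{T_s}}$ and $\norm{(\Sigma_{T_s})_{xx}^{-1}}$ are at most a constant $c_0$. It need not be feasible. The identity qualifies, as does any point of any $\Sc_i$.
\end{enumerate}

\subsection{Theoretical Result: Regret Bound}
The following is the main theorem of \cite{chang2024}, with the dependence on $\delta$ and $\beta$ displayed.

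\begin{theorem}\label{T:main}
Suppose that $\norm{[A\;B]}_F\le\vartheta$, $\Tr Q_{i,t},\Tr R_{i,t}\le C$, $\Tr W\le\lambda^2$ and $W\succeq\sigma^2I$ with $\sigma>0$. Let $\kappa\ge1$ and $\gamma,\delta\in(0,1)$. Run Algorithm~\ref{alg} on a connected network with
\[
\nu=2\kappa^4\lambda^2/\gamma,\qquad \eta=T^{-1/3},\qquad T_0=\lceil T^{2/3}\log(T/\delta)\rceil,\qquad T_1=\lceil c_1\log T\rceil,
\]
where $c_1$ is large enough and independent of $T$ and $\delta$. For all sufficiently large $T$, with probability at least $1-\delta$, every agent $j$ and every $(\kappa,\gamma)$-strongly stable $K^s$ satisfy
\[
J^j_T(\mathcal{A})-J_T(K^s)\le O\Big(T^{2/3}\log\frac T\delta+\frac{T^{2/3}}{1-\beta}\Big).
\]
In particular, for a fixed network and a fixed $\delta$, the regret is at most $O(T^{2/3}\log T)$.
\end{theorem}

\begin{remark}
The bound of \cite{chang2024} involves a constant $\zeta$ that measures the distance between feasible sets. It is defined through contraction factors along a sequence of alternating projections, and these depend on the starting point and on the estimates. The regret bound needs a constant that is uniform in both. Lemma~\ref{L:repair} provides an explicit one, and needs no rank condition on the constraints.
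\end{remark}

\subsection{Key Technical Steps in the Proof}
(i) If $\Sigma_t$ is an iterate and $\widehat\Sigma_t$ is the actual second moment of the state and action, we show that $\widehat\Sigma_t\preceq(1+a_t)\Sigma_t$. The fresh noise $W$ accounts for a fixed fraction of the target state covariance, and it enters the dynamics without the factor $1+a_t$. Hence $a_t$ contracts at a fixed rate, while model error and movement of the iterate enter additively. This induction takes the place of Lemmas~3 and~4 and Corollary~5 of \cite{chang2024}, together with Theorem~4.2 and Lemmas~3.5, 4.3 and~4.4 of \cite{cohen2018}, which that proof invokes.

(ii) The benchmark covariance has trace at most $\nu/(2-\gamma)$, so the prescribed $\nu$ already leaves room in the trace constraint. This room pays for an exact correction of the equality constraint, which takes the place of Lemmas~7 and~8 of \cite{chang2024} and of the convergence theory of alternating projections. Every projection residual after the first is then $O(\eta)$, and the regret of the iterates follows by summing the optimality conditions of the projections.

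\section{Conclusion}
We reproved the $O(T^{2/3}\log T)$ regret bound of Chang and Shahrampour for distributed online LQR control with unknown dynamics. The control-theoretic part of the analysis reduces to two comparisons in the semidefinite order: one between the actual covariance and the iterate, and one between the defect of a nearly feasible point and the benchmark. The first involves neither the network nor the update rule, so it also applies to other methods that move slowly through the SDP.

\section{Appendix}\label{appendix}
The proof has four parts.
\begin{enumerate}
\item Section~\ref{sec:A} bounds the actual covariance by a multiple of the SDP iterate.
\item Section~\ref{sec:B} shows that the estimates have error $O(\eta)$.
\item Section~\ref{sec:C} compares the feasible sets and bounds the regret of the iterates.
\item Section~\ref{sec:D} deduces Theorem~\ref{T:main}.
\end{enumerate}
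Throughout, the hypotheses of Theorem~\ref{T:main} hold, $T$ is sufficiently large, and $t_1:=T_s+1$.

\subsection{Domination of the Actual Covariance}\label{sec:A}

\begin{lemma}\label{L:domination}
Let $\varepsilon\ge0$, and let $\Sigma_{t_1},\ldots,\Sigma_{T+1}\in\Dc$ be deterministic matrices with $X_t:=(\Sigma_t)_{xx}\succeq W$. Suppose that for $t_1\le t\le T$,
\[
\Lambda_0(\Sigma_t)\succeq(1-\varepsilon)W,\qquad
\mu_t:=\varepsilon+\sigma^{-2}\norm{\Sigma_{t+1}-\Sigma_t}\le\tfrac12,
\]
and that the policy of $\Sigma_t$ is applied to the true system in round $t$. Then $\widehat\Sigma_t:=\E[z_tz_t^\top]\preceq(1+a_t)\Sigma_t$ for numbers $a_t\ge0$ with
\[
\sum_{t=t_1}^Ta_t\le\frac{2\nu}{\sigma^2}\Big(\sigma^{-2}\E\norm{x_{t_1}}^2+\sum_{t=t_1}^T\mu_t\Big).
\]
\end{lemma}
\begin{proof}
Put $\rho:=\sigma^2/\nu$, so that $\rho X_t\preceq W\preceq X_t$. Define
\begin{equation}\label{eq:recursion}
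a_{t_1}:=\sigma^{-2}\E\norm{x_{t_1}}^2,\qquad a_{t+1}:=(1-\rho/2)a_t+\mu_t.
\end{equation}
Summing \eqref{eq:recursion} gives the bound on $\sum_ta_t$. We show by induction that $\widehat X_t:=\E[x_tx_t^\top]\preceq(1+a_t)X_t$. This holds at $t_1$ because $X_{t_1}\succeq\sigma^2I$. If it holds at $t$, and $(K,V)$ describes the policy of $\Sigma_t$, then \eqref{eq:schur} gives the asserted inequality
\[
\widehat\Sigma_t=\Ec_K(\widehat X_t)+\diag(0,V)\preceq(1+a_t)\Sigma_t.
\]
The hypotheses imply $\Theta_0\Sigma_t\Theta_0^\top\preceq X_t-(1-\varepsilon)W\preceq X_{t+1}-(1-\mu_t)W$. Therefore
\begin{align*}
\widehat X_{t+1}=\Theta_0\widehat\Sigma_t\Theta_0^\top+W
&\preceq(1+a_t)X_{t+1}+\mu_tW-a_t(1-\mu_t)W\\
&\preceq(1+a_t+\mu_t-\rho a_t/2)X_{t+1}=(1+a_{t+1})X_{t+1}.\qedhere
\end{align*}
\end{proof}

\subsection{Accuracy of the System Estimates}\label{sec:B}
The functions $f_i$ change with $T$, so we first record what the rate of {\bf EXTRA} depends on. The energy function below is that of \cite{shi2015}.

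\begin{lemma}\label{L:extra}
Suppose that the eigenvalues of all the matrices $\alpha\nabla^2f_i$ lie in a compact set $\mathcal I\subset(0,2\lambda_{\min}(\tilde P))$. Let $D^*$ stack $m$ copies of the minimizer of $\sum_if_i$. There are $\phi>0$ and $\tau\in(0,1)$, depending only on $P$ and $\mathcal I$, such that
\[
\norm{D^r-D^*}\le\phi\tau^r\big(\norm{D^0-D^*}+\alpha\norm{\nabla f(D^*)}\big).
\]
\end{lemma}
\begin{proof}
Put $e^r:=D^r-D^*$, $G:=\alpha\diag(\nabla^2f_1,\ldots,\nabla^2f_m)$ and $U:=(I-\tilde P)^{1/2}$. We have $UD^*=0$, and the range of $U$ consists of the stacks whose blocks sum to zero. Thus $\alpha\nabla f(D^*)=Uq$ for some $q$ in this range. With $q^r:=q+U(e^0+\cdots+e^r)$, the iteration reads
\begin{equation}\label{eq:extra}
\tilde P(e^{r+1}-e^r)=-Ge^r-Uq^{r+1},\qquad q^{r+1}-q^r=Ue^{r+1}.
\end{equation}
Indeed, the first equation for $r=0$ is the formula for $D^1$, and the difference of two consecutive instances is the formula for $D^{r+2}$. By \eqref{eq:extra}, the energy $\Phi_r:=\norm{e^r}_{\tilde P}^2+\norm{q^r}^2$ satisfies
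\begin{align*}
\Phi_r-\Phi_{r+1}&=\norm{e^{r+1}-e^r}^2_{\tilde P}+\norm{q^{r+1}-q^r}^2+2\langle Ge^r,e^{r+1}\rangle\\
&\ge\norm{e^{r+1}-e^r}^2_{\tilde P-G/2}+\tfrac12\norm{e^{r+1}+e^r}_G^2
\ \ge\ c\big(\norm{e^r}^2+\norm{e^{r+1}}^2\big)\ \ge\ c'\Phi_{r+1},
\end{align*}
where $c,c'>0$ depend only on $P$ and $\mathcal I$. The last step bounds $q^{r+1}$ by the first equation of \eqref{eq:extra}, using that $U$ is invertible on its range. So $\Phi_r\le(1+c')^{-r}\Phi_0$, and the claim follows.
\end{proof}

We also need the Gaussian case of the Hanson--Wright inequality \cite[Theorem~1.1]{rudelson2013}. There is an absolute constant $c>0$ such that, for a standard Gaussian vector $g$, a square matrix $H$ and $s>0$,
\begin{equation}\label{eq:HW}
\Pr\big(|g^\top Hg-\E[g^\top Hg]|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\norm{H}_F^2},\frac{s}{\norm{H}}\Big\}\Big).
\end{equation}

\begin{lemma}\label{L:estimation}
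With probability at least $1-\delta$, every $i\in[m]$ satisfies
\[
\norm{\Theta_i-\Theta_0}_F=O(\eta)\qquad\text{and}\qquad
\norm{x_{i,T_0+1}}^2+\sum_{t=1}^{T_0}\norm{z_{i,t}}^2=O(T_0).
\]
\end{lemma}
\begin{proof}
Fix an agent and omit its index from the trajectory. Write $u_t=K_0x_t+v_t$, and let $y_t$ stack $z_t$ and $w_t$. Since
\[
x_t=\sum_{r=0}^{t-2}(A+BK_0)^r(Bv_{t-1-r}+w_{t-1-r}),
\]
the sequence $y_t$ is the convolution of $(v_t,w_t)$ with a kernel whose norms sum to $O(1)$, by \eqref{eq:powers}. Hence $(y_1,\ldots,y_{T_0})=Fg$, where $g$ is standard Gaussian in $\mathbb{R}^{nT_0}$ and $\norm{F}=O(1)$. Each entry of $\sum_{t\le T_0}y_ty_t^\top$ therefore has the form $g^\top Hg$, with $\norm{H}\le\norm{F}^2$ and $\norm{H}_F^2\le nT_0\norm{F}^4$. When $s$ is a large constant multiple of $\eta T_0$, the right side of \eqref{eq:HW} is at most $2e^{-\eta^2T_0}\le2\delta/T$. A union bound over the $m(n+d)^2$ entries shows that, with probability at least $1-\delta/2$, all agents have
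\begin{equation}\label{eq:gram}
\sum_{t=1}^{T_0}y_ty_t^\top=\sum_{t=1}^{T_0}\E[y_ty_t^\top]+O(\eta T_0).
\end{equation}
As $\E[y_ty_t^\top]=O(1)$ and $x_{T_0+1}=\Theta_0z_{T_0}+w_{T_0}$, this proves the second claim.

For $t\ge2$, the pair $(x_t,v_t)$ has covariance at least $\sigma^2I$, so $\E[z_tz_t^\top]\succeq\sigma^2(1+\kappa_0)^{-2}I$. Also $\E[w_tz_t^\top]=0$ for all $t$. By \eqref{eq:gram}, the eigenvalues of $\nabla^2f_i$ lie between two positive constant multiples of $T_0$, and
\[
\nabla f_i(\Theta_0)=-2\sum_{t=1}^{T_0}w_tz_t^\top+O(1)=O(\eta T_0).
\]
By strong convexity, the minimizer of $\sum_if_i$ is within $O(\eta)$ of $\Theta_0$. The same bounds and the choice of $\alpha$ show that Lemma~\ref{L:extra} applies with a set $\mathcal I$ independent of $T$ and $\delta$, and that $\alpha\nabla f(D^*)=O(1)$. For large $T$, we have $\norm{D^0}\le T$ with probability at least $1-\delta/2$. Then $\norm{D^{T_1+1}-D^*}\le\phi\tau^{T_1}O(T)\le\eta$, provided that $c_1\ge2/\log(1/\tau)$ and $T$ is large.
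\end{proof}

\subsection{Regret of the SDP Iterates}\label{sec:C}
From now on, we work on the event of Lemma~\ref{L:estimation}, which belongs to $\Fc$. For $\Sigma\in\Dc$ and $0\le i,l\le m$,
\[
\norm{\Lambda_i(\Sigma)-\Lambda_l(\Sigma)}\le\nu\big(\norm{\Theta_i}+\norm{\Theta_l}\big)\norm{\Theta_i-\Theta_l}=O(\eta).
\]
Since $W\succeq\sigma^2I$, there is a number $\varepsilon=O(\eta)$, with $0\le\varepsilon\le1-\gamma$ for large $T$, such that
\begin{equation}\label{eq:close}
-\varepsilon W\preceq\Lambda_i(\Sigma)-\Lambda_l(\Sigma)\preceq\varepsilon W\qquad(\Sigma\in\Dc,\ 0\le i,l\le m).
\end{equation}
Fix a $(\kappa,\gamma)$-strongly stable $K^s$; if there is none, the theorem is vacuous. Put
\[
M:=A+BK^s,\qquad X^s:=\sum_{r\ge0}M^rW(M^r)^\top,\qquad\Sigma^s:=\Ec_{K^s}(X^s).
\]
Then $\Lambda_0(\Sigma^s)=X^s-MX^sM^\top=W$, and \eqref{eq:powers} gives
\begin{equation}\label{eq:slack}
\Tr\Sigma^s\le\frac{(1+\kappa^2)\kappa^2\lambda^2}{1-(1-\gamma)^2}\le\frac{\nu}{2-\gamma}.
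\end{equation}
In particular, $\Sigma^s\in\Sc_0$. Let $\overline{\Sc}$ be the convex hull of $\Sc_0\cup\cdots\cup\Sc_m$.

\begin{lemma}\label{L:repair}
For every $i\in[m]$, the set $\Sc_i$ is nonempty, and $\dist(\Sigma,\Sc_i)\le2\nu\varepsilon/(1-\gamma)$ for all $\Sigma\in\overline{\Sc}$.
\end{lemma}
\begin{proof}
Take $\Sigma\in\overline{\Sc}$, and put $\theta:=\varepsilon/(1-\gamma)\in[\varepsilon,1]$. By \eqref{eq:close} and linearity, $(1-\varepsilon)W\preceq\Lambda_i(\Sigma)\preceq(1+\varepsilon)W$. So the defect $N:=W-\Lambda_i((1-\theta)\Sigma)$ of the shrunken point satisfies
\[
0\preceq N\preceq(\theta+\varepsilon-\theta\varepsilon)W=\theta(2-\gamma-\varepsilon)W\preceq\theta\Lambda_i\big((2-\gamma)\Sigma^s\big).
\]
The last step applies \eqref{eq:close} to $(2-\gamma)\Sigma^s$, which is in $\Dc$ by \eqref{eq:slack}. With $Y:=\theta(2-\gamma)X^s$ and $M_i:=A_i+B_iK^s$, this says that $0\preceq N\preceq Y-M_iYM_i^\top$. The partial sums of
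\[
Z:=\sum_{r\ge0}M_i^rN(M_i^r)^\top
\]
are therefore increasing and, by telescoping, bounded above by $Y$. Thus the series converges, $0\preceq Z\preceq Y$, and
\[
\Lambda_i(\Ec_{K^s}(Z))=Z-M_iZM_i^\top=N,\qquad\Tr\Ec_{K^s}(Z)\le\Tr\Ec_{K^s}(Y)\le\theta\nu.
\]
It follows that $(1-\theta)\Sigma+\Ec_{K^s}(Z)\in\Sc_i$. The distance of this point from $\Sigma$ is at most $\theta\Tr\Sigma+\Tr\Ec_{K^s}(Z)\le2\theta\nu$.
\end{proof}

For $t\ge t_1$, define $b_t:=\eta/(1-\beta)+\sqrt\eta\,\beta^{t-t_1}$. This sequence is nonincreasing, and $\sum_{t=t_1}^Tb_t=O(T^{2/3}/(1-\beta))$.

\begin{lemma}\label{L:ogd}
Every agent $j$ satisfies $\Sigma_{j,t+1}-\Sigma_{j,t}=O(b_t)$ for $t_1\le t\le T$, and
\[
\sum_{t=t_1}^TL_t\bullet(\Sigma_{j,t}-\Sigma^s)\le O\Big(\frac{T^{2/3}}{1-\beta}\Big).
\]
\end{lemma}
\begin{proof}
Write the update in terms of the projection residual $\Gamma_{i,t}$:
\begin{equation}\label{eq:update}
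\Sigma_{i,t+1}=\sum_{l=1}^mP_{li}\Sigma_{l,t}-\eta L_{i,t}+\Gamma_{i,t}.
\end{equation}
Optimality of the projection means that $\Gamma_{i,t}\bullet(\Sigma_{i,t+1}-\Sigma)\le0$ for $\Sigma\in\Sc_i$. By Lemma~\ref{L:repair},
\begin{equation}\label{eq:VI}
\Gamma_{i,t}\bullet(\Sigma_{i,t+1}-\Sigma)\le O(\eta)\norm{\Gamma_{i,t}}_F\qquad\text{for all }\Sigma\in\overline{\Sc}.
\end{equation}
For $t\ge t_1$, the weighted average in \eqref{eq:update} lies in $\overline{\Sc}$, so the same lemma gives $\Gamma_{i,t}=O(\eta)$.

Let $\bar\Sigma_t:=\frac1m\sum_i\Sigma_{i,t}$ and $\Delta_t:=(\sum_i\norm{\Sigma_{i,t}-\bar\Sigma_t}_F^2)^{1/2}$. In round $T_s$, the residuals are $O(1)$, and the common initialization gives $\Gamma_{i,T_s}-\Gamma_{l,T_s}=\Sigma_{i,t_1}-\Sigma_{l,t_1}+O(\eta)$. Adding \eqref{eq:VI} for agent $i$ at $\Sigma=\Sigma_{l,t_1}$ to \eqref{eq:VI} for agent $l$ at $\Sigma=\Sigma_{i,t_1}$ yields $\norm{\Sigma_{i,t_1}-\Sigma_{l,t_1}}_F^2=O(\eta)$. Thus $\Delta_{t_1}=O(\sqrt\eta)$. For $t\ge t_1$, \eqref{eq:update} gives
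\[
\Delta_{t+1}\le\beta\Delta_t+O(\eta),\qquad\bar\Sigma_{t+1}-\bar\Sigma_t=O(\eta).
\]
Hence $\Delta_t=O(b_t)$, and all the matrices $\Sigma_{i,t}$ and $\Sigma_{i,t+1}$ are within $O(b_t)$ of the midpoint $\Omega_t:=(\bar\Sigma_t+\bar\Sigma_{t+1})/2$. This proves the first claim.

For $t\ge t_1$, take $\Sigma=\Sigma^s$ in \eqref{eq:VI} and replace $\Sigma_{i,t+1}$ by $\Omega_t$ to get $\Gamma_{i,t}\bullet(\Omega_t-\Sigma^s)\le O(\eta b_t)$. By \eqref{eq:update}, $\sum_i\Gamma_{i,t}=m(\bar\Sigma_{t+1}-\bar\Sigma_t)+\eta L_t$. Summing over $i$ and dividing by $\eta$, we obtain
\[
L_t\bullet(\Omega_t-\Sigma^s)\le\frac m{2\eta}\Big(\norm{\bar\Sigma_t-\Sigma^s}_F^2-\norm{\bar\Sigma_{t+1}-\Sigma^s}_F^2\Big)+O(b_t).
\]
Replacing $\Omega_t$ by $\Sigma_{j,t}$ costs another $O(b_t)$. The sum over $t$ telescopes, and is at most $O(1/\eta+\sum_tb_t)$.
\end{proof}

\subsection{Regret of an Individual Agent}\label{sec:D}
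\begin{proof}[Proof of Theorem~\ref{T:main}]
Condition on $\Fc$, on the event of Lemma~\ref{L:estimation}. The iterates $\Sigma_{i,t}$ are then deterministic, and the later noises keep their joint law. Put $\widehat\Sigma_{j,t}:=\E[z_{j,t}z_{j,t}^\top\mid\Fc]$ and $\widehat\Sigma^s_t:=\E[z^s_tz_t^{s\top}]$. Since costs are nonnegative, the regret is at most
\[
\underbrace{\sum_{t<t_1}L_t\bullet\widehat\Sigma_{j,t}}_{\rm(I)}
+\underbrace{\sum_{t=t_1}^TL_t\bullet(\widehat\Sigma_{j,t}-\Sigma_{j,t})}_{\rm(II)}
+\underbrace{\sum_{t=t_1}^TL_t\bullet(\Sigma_{j,t}-\Sigma^s)}_{\rm(III)}
+\underbrace{\sum_{t=t_1}^TL_t\bullet(\Sigma^s-\widehat\Sigma^s_t)}_{\rm(IV)}.
\]

\noindent
{\bf (I)} The first $T_0$ rounds cost $O(T_0)$ by Lemma~\ref{L:estimation}. For $T_0<t\le T_s$, that lemma and \eqref{eq:powers} for $K_0$ give
\[
\E\big[\norm{x_{j,t}}^2\mid\Fc\big]=O\big(1+(1-\gamma_0)^{2(t-T_0-1)}T_0\big).
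\]
The policies played in these rounds, including that of $\Sigma_{T_s}$, have gain and noise covariance $O(1)$. As $T_1\le T_0$ for large $T$, both (I) and $\E[\norm{x_{j,t_1}}^2\mid\Fc]$ are $O(T_0)$.

\vspace{0.1cm}
\noindent
{\bf (II)} For $t\ge t_1$ we have $\Sigma_{j,t}\in\Sc_j$. Hence $(\Sigma_{j,t})_{xx}\succeq W$ and, by \eqref{eq:close}, $\Lambda_0(\Sigma_{j,t})\succeq(1-\varepsilon)W$. By Lemma~\ref{L:ogd}, the numbers $\mu_t$ of Lemma~\ref{L:domination} are $O(b_t)$, so they are all at most $1/2$ for large $T$. Since $L_t\succeq0$ and $L_t\bullet\Sigma_{j,t}\le mC\nu$, Lemma~\ref{L:domination} gives
\[
{\rm(II)}\le mC\nu\sum_{t=t_1}^Ta_t=O\Big(T_0+\frac{T^{2/3}}{1-\beta}\Big).
\]

\noindent
{\bf (III)} This term is at most $O(T^{2/3}/(1-\beta))$ by Lemma~\ref{L:ogd}.

\vspace{0.1cm}
\noindent
{\bf (IV)} We have $\Sigma^s-\widehat\Sigma^s_t=\Ec_{K^s}\big(M^{t-1}X^s(M^{t-1})^\top\big)=O((1-\gamma)^{2(t-1)})$ by \eqref{eq:powers}, so this term is $O(1)$.

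\vspace{0.1cm}
The four bounds add up to $O(T_0+T^{2/3}/(1-\beta))$. The event, the constants and the threshold on $T$ do not depend on $j$ or $K^s$, which completes the proof.
\end{proof}

\end{document}
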